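# Private Multi-Group Learning at the Cost of a Single Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from fair learning to ordinary optimization call an optimizer many times, and their differentially private versions pay for every call. We show that this payment can be avoided for multi-group learning and for omniprediction.

For any finite class $\mathcal C$, bounded loss and $K$ overlapping groups, we give an $\epsilon$-differentially private learner whose predictor is within $\alpha$ of the best member of $\mathcal C$ on every group, using
$$O\!\left(\log(K|\mathcal C|)\left(\frac1{\alpha^2}+\frac1{\epsilon\alpha}\right)\right)$$
examples. This is optimal up to a constant factor, even under approximate privacy. Each group obtains the minimax rate of a private model trained for that group alone with the entire privacy budget, with $\log(K|\mathcal C|)$ in place of $\log|\mathcal C|$. For binary labels, the same rate holds up to logarithms for a whole family of losses at once.

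The usual route to such guarantees, multiaccuracy, cannot reach this rate: it needs $\Omega(\log K/(\epsilon\alpha^2))$ examples, which we match when $\epsilon\le\alpha$. Our main tool is that one draw from an exponential mechanism over sequences of updates is a local optimum. The general learners take exponential time. We give polynomial-time versions for squared loss and, up to a factor $1+\kappa$ in the error, for classification.

## 1 Introduction

A model trained on personal data should protect the people in the data, and it should serve each subpopulation well. These aims appear to conflict. Private training can hurt small groups most [BPS19]. When groups overlap, one person influences the treatment of many groups, which suggests that the groups must share a privacy budget.

Alabi [Ala19] asks what it costs to make the reductions approach to fair learning private. He studies the minimization of a function of $K$ group losses subject to a constraint on them. His lower bounds scale as $1/(\epsilon\alpha)$. His upper bounds scale as $1/(\epsilon\alpha^2)$ for exponential sampling and $1/(\epsilon\alpha^3)$ for an iterative reduction, with polynomial factors in $K$. We study the following form of the question.

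*Can one private model give each of many overlapping groups the accuracy of a private model built for that group alone?*

We show that it can.

**Notation Setup.** A dataset $D$ consists of $n$ rows $z_i=(x_i,y_i)\in\mathcal Z=\mathcal X\times\mathcal Y$, drawn i.i.d. from a distribution $P$. For $\varphi:\mathcal Z\to\mathbb R$, we write $P\varphi$ for its mean and $D\varphi=\frac1n\sum_i\varphi(z_i)$.

We are given groups $G_1,\dots,G_K\subseteq\mathcal X$, a finite class $\mathcal C$ of predictors $c:\mathcal X\to\mathcal A$, and a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$. Put $\ell_c(z)=\ell(c(x),z)$. The population and empirical group losses are
$$L_k(c)=P[1_{G_k}\ell_c],\qquad L_k(c,D)=D[1_{G_k}\ell_c].$$
Throughout, $\epsilon,\alpha\in(0,1]$, $\beta\in(0,1/2]$ and $\Lambda=\ln(2K|\mathcal C|/\beta)$.

**Definitions.** We use three standard goals.

**Definition 1.1 ([RY21, TH22]).** A predictor $\hat c$ is *$\alpha$-multi-group optimal* if $L_k(\hat c)\le L_k(c)+\alpha$ for all $k\in[K]$ and $c\in\mathcal C$.

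Different groups may prefer different members of $\mathcal C$. So $\hat c$ need not lie in $\mathcal C$, and it may use group membership.

For the other two goals, $\mathcal Y=\{0,1\}$ and $p:\mathcal X\to[0,1]$. Given a finite action set $\mathcal A$ and a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, let $a_\ell(q)$ minimize $(1-q)\ell(a,0)+q\ell(a,1)$, with ties broken in a fixed order.

**Definition 1.2 ([GKRSW22, BHHLZ25]).** The function $p$ is an *$\alpha$-omnipredictor on every group* for a family $\mathcal L$ of losses if $a_\ell\circ p$ is $\alpha$-multi-group optimal for each $\ell\in\mathcal L$.

**Definition 1.3 ([HKRR18]).** The function $p$ is *$\alpha$-multiaccurate* if $|P[1_{G_k}(y-p)]|\le\alpha$ for all $k$. It is *$\alpha$-multicalibrated* if $\sum_v|P[1_{G_k}1_{p=v}(y-v)]|\le\alpha$ for all $k$.

### 1.1 Summary of Results

1. **Optimal Multi-Group Learning** (Theorems 5.1 and 6.1). We determine the private sample complexity up to a constant factor.
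2. **Omniprediction** (Theorem 5.2). The same rate holds for many losses at once, up to logarithms.
3. **A Separation** (Theorems 5.3 and 6.2). The privacy cost of multiaccuracy is larger by a factor $1/\alpha$.
4. **Polynomial-Time Algorithms** (Theorem 5.4). For squared loss, and for classification with multiplicative slack, an iterative reduction loses only logarithmic factors.

The main theorem adapts to the size and the noise level of each group.

**Theorem 1.4 (Informal).** *Let $n_k=nP(G_k)$, and let $\mathrm{opt}_k$ be the least risk in $\mathcal C$ conditional on $G_k$. An $\epsilon$-differentially private learner returns a deterministic predictor whose conditional risk on every $G_k$ is at most*
$$\mathrm{opt}_k+O\!\left(\sqrt{\frac{\mathrm{opt}_k\,\Lambda}{n_k}}+\frac{\Lambda}{\epsilon n_k}\right).$$

The table lists sample sizes for constant $\beta$ and $\epsilon\le\alpha$, where privacy is the dominant cost. The first two columns apply composition to the standard iterative algorithms [TH22, HKRR18, GHKRW23]. We know of no better earlier private bounds. The second row is for binary actions. In the third, $\Lambda$ stands for $\log K$ and $K\ge\alpha^{-5}$.

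| Goal | Composition, $\delta>0$ | Composition, $\delta=0$ | Here, $\delta=0$ | Lower bound |
|---|---|---|---|---|
| Multi-group learning | $\tilde O(\frac{\Lambda}{\epsilon\alpha^{3/2}})$ | $\tilde O(\frac{\Lambda}{\epsilon\alpha^{2}})$ | $O(\frac{\Lambda}{\epsilon\alpha})$ | $\Omega(\frac{\Lambda}{\epsilon\alpha})$ |
| Omniprediction | $\tilde O(\frac{\Lambda}{\epsilon\alpha^{2}})$ | $\tilde O(\frac{\Lambda}{\epsilon\alpha^{3}})$ | $\tilde O(\frac{\Lambda}{\epsilon\alpha})$ | $\Omega(\frac{\Lambda}{\epsilon\alpha})$ |
| Multiaccuracy | $\tilde O(\frac{\Lambda}{\epsilon\alpha^{2}})$ | $\tilde O(\frac{\Lambda}{\epsilon\alpha^{3}})$ | $O(\frac{\Lambda}{\epsilon\alpha^2})$ | $\Omega(\frac{\Lambda}{\epsilon\alpha^2})$ |

### 1.2 Techniques

The standard algorithms are local searches: they find a badly served group, repair it, and repeat. We draw the entire sequence of repairs from one exponential mechanism. The usual analysis compares the draw with the global optimum and pays for the length of the sequence. We need only a local optimum, and an injection argument shows that this costs as much as selecting one repair.

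For population guarantees, large groups need a more stable algorithm than small groups do. We therefore run stages with doubling privacy parameters. Each stage pays a penalty for departing from the previous predictor and may return to it on any group. The penalty cancels the generalization error, so later stages cannot undo earlier guarantees.

For omniprediction, we view multi-group learning with two constant predictors as an approximate Hahn decomposition of a signed measure. We assemble these decompositions along a binary tree, as in the classical proof of the Radon–Nikodym theorem.

### 1.3 Applications

One output of our learner solves every constrained group-objective problem with non-decreasing objective and constraint, convex or not. For disjoint groups, one private release solves every Lipschitz problem on the groups' confusion matrices, including equalized odds. The objective can be chosen after the release at no further privacy cost. Section 7 gives the details.

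## 2 Related Work

**Private Fair Learning.** The reductions of [ABDLW18, AIK18] were made private in [JKM+19, Ala19]. Yaghini et al. [YCM+25] treat rate constraints with private gradient methods. These works solve one constrained problem, and their iterative methods compose over rounds. The single-group rate that we match is due to [KLNRS08].

**Multi-Group Learning.** The problem originates in [BL20, RY21]. Repairing one group at a time is due to [TH22, GKR22], and [GKR22] also lets a group return to an earlier model. Without privacy, Tosh and Hsu [TH22] obtain the rate $\sqrt{\Lambda/n_k}$ with a randomized predictor, and Okoroafor [Oko26] gives an oracle-efficient learner with nearly optimal sample size. The closest work is [ZHB26], which uses tools from differential privacy to improve the generalization of iterative repair.

**Omniprediction and Multicalibration.** Nearly optimal non-private bounds appear in [OKK25, GT25, BHHLZ25, CLNR26, NR26]. The decomposition of a loss into threshold losses goes back to [Sch89].

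**Avoiding Composition.** Our prior on sequences is a description-length prior [BC91]. Fitzsimons [Fit26] removes the composition loss for pure private query release. Our polynomial-time algorithm builds on the set cover analysis of [GLMRT10] and on individual privacy budgets [FZ21].

## 3 Preliminaries and Notation

An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one row. When $\delta=0$ we write $\epsilon$-DP. Privacy is preserved by post-processing, and pure privacy parameters add under adaptive composition [DR14].

We need a multiplicative form of the generalization theorem of [DFH+15], which we prove by their conditioning argument.

**Lemma 3.1.** *Let $\epsilon\le1/4$. Suppose an $\epsilon$-DP algorithm with countable range outputs $\psi:\mathcal Z\to[-B,B]$ on $D\sim P^n$. For $s>0$, with probability at least $1-e^{-s}$,*
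$$P\psi\le D\psi+3\epsilon\,P|\psi|+\frac{Bs}{\epsilon n}.$$

*Proof.* Condition on an output $o$. The density of $D$ with respect to $P^n$ is then proportional to $\Pr[\mathcal M(D)=o]$. Changing one row changes this by a factor of at most $e^\epsilon$, and the same is true after integrating out rows $i+1,\dots,n$. So given $o$ and $z_1,\dots,z_{i-1}$, the row $z_i$ has density in $[e^{-\epsilon},e^\epsilon]$ with respect to $P$.

Put $u=\epsilon\psi/B$, so $|u|\le\epsilon$. We have $e^{-u}-1\le-u+\epsilon|u|$ and $(e^\epsilon-1)|e^{-u}-1|\le2\epsilon|u|$. Hence
$$\mathbb E[e^{-u(z_i)}\mid o,z_1,\dots,z_{i-1}]\le1-Pu+3\epsilon P|u|\le e^{-Pu+3\epsilon P|u|}.$$
Therefore $\mathbb E[e^{n(Pu-3\epsilon P|u|-Du)}\mid o]\le1$, and Markov's inequality finishes the proof. ∎

The next result is used only at the end of Section 5.4.

**Theorem 3.2 ([BNS+16]).** *There is an absolute constant $C$ with the following property. Let $\epsilon<1/3$, $0<\delta<\epsilon/4$ and $n\ge C\epsilon^{-2}\ln(1/\delta)$. If an $(\epsilon,\delta)$-DP algorithm outputs $\psi:\mathcal Z\to[-1,1]$ on $D\sim P^n$, then $|P\psi-D\psi|\le C\epsilon$ with probability at least $1-\delta/\epsilon$.*

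## 4 Local Search via Sampling

Let $M$ be a finite set of *moves*, and let $M^*$ be the set of finite words over $M$. We write $wm$ for the word $w$ followed by the move $m$. Suppose each word has a *potential* $\varphi_w:\mathcal Z\to[-B,B]$. The procedure $\mathrm{Sample}(M,\varphi,B,\epsilon)$ outputs $w\in M^*$ with probability
$$\rho_D(w)\ \propto\ (2|M|)^{-|w|}\exp\!\left(-\frac{\epsilon n}{4B}\,D\varphi_w\right).$$
This is well defined because $\sum_w(2|M|)^{-|w|}=2$. It is an instance of the exponential mechanism [MT07].

**Lemma 4.1.** *$\mathrm{Sample}$ is $\epsilon$-DP. For every $D$ and $s>0$, with probability at least $1-e^{-s}$, its output $w$ satisfies*
$$D\varphi_w-D\varphi_{wm}\le\frac{4B(\ln(2|M|)+s)}{\epsilon n}\qquad\text{for all }m\in M.$$

*Proof.* Changing a row changes each weight, and hence their sum, by a factor of at most $e^{\epsilon/2}$. This proves privacy.

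Call $w$ bad if some move $m(w)$ violates the inequality. Appending $m(w)$ divides the first factor of the weight by $2|M|$ and multiplies the second by more than $2|M|e^s$. So $\rho_D(w)\le e^{-s}\rho_D(w\,m(w))$. The map $w\mapsto w\,m(w)$ is injective, since deleting the last move inverts it. Summing over bad words gives total probability at most $e^{-s}$. ∎

For a predictor $h$, the move $(k,c)$ replaces $h$ by $c$ on $G_k$ and leaves $h$ unchanged elsewhere.

**Corollary 4.2.** *There is an $\epsilon$-DP algorithm that, on every $D$, returns with probability at least $1-\beta$ a predictor $\hat c$ with $L_k(\hat c,D)\le L_k(c,D)+4\Lambda/(\epsilon n)$ for all $k$ and $c\in\mathcal C$.*

*Proof.* Take $M=[K]\times\mathcal C$. Let $c_w$ result from applying the moves of $w$ in order to a fixed predictor, and put $\varphi_w=\ell_{c_w}$. Then $D\varphi_w-D\varphi_{w(k,c)}=L_k(c_w,D)-L_k(c,D)$. Apply Lemma 4.1 with $B=1$ and $s=\ln(1/\beta)$. ∎

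## 5 Algorithms for Private Multi-Group Learning

### 5.1 Exponential Sampling

**Algorithm 1.** Set $J=\lceil\log_2n\rceil+1$ and $\epsilon_j=2^{j-J}\epsilon/48$. Fix any $c_0\in\mathcal C$, and let $M=[K]\times(\mathcal C\cup\{\mathrm{back}\})$. For $j=1,\dots,J$:

1. For $w\in M^*$, obtain $c_w$ by applying $w$ to $c_{j-1}$. The move $(k,\mathrm{back})$ restores $c_{j-1}$ on $G_k$.
2. Put $\Phi_j(u)=u+6\epsilon_j|u|$ and $\varphi_w=\Phi_j(\ell_{c_w}-\ell_{c_{j-1}})$.
3. Draw $w$ from $\mathrm{Sample}(M,\varphi,2,\epsilon_j/2)$ and set $c_j=c_w$.

Return $\hat c=c_J$.

**Theorem 5.1.** *Algorithm 1 is $\epsilon$-DP. For every $P$ and $\beta$, with probability at least $1-\beta$, all $k\in[K]$ and $c\in\mathcal C$ satisfy*
$$L_k(\hat c)-L_k(c)\le O\!\left(\sqrt{\frac{L_k(c)\,\Lambda}{n}}+\frac{\Lambda}{\epsilon n}\right).$$
*In particular, $n=O(\Lambda/\alpha^2+\Lambda/(\epsilon\alpha))$ examples suffice for $\alpha$-multi-group optimality.*

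Dividing by $P(G_k)$ gives Theorem 1.4.

*Proof.* The first $j$ stages together are $\epsilon_j$-DP, because $\sum_{i\le j}\epsilon_i/2\le\epsilon_j$. In particular the algorithm is $\epsilon$-DP.

*One stage.* Fix $j$, a move $(k,c)$ and $s\ge\ln(2|M|)$. For the move back, read $c$ as $c_{j-1}$. Put
$$\Delta=\ell_{c_j}-\ell_{c_{j-1}},\qquad\Delta'=\ell_c-\ell_{c_{j-1}},\qquad\psi=1_{G_k}\big(\Phi_j(\Delta)-\Phi_j(\Delta')\big).$$
If $w$ is the word drawn in stage $j$, then $\psi=\varphi_w-\varphi_{w(k,c)}$. By Lemma 4.1, $D\psi\le32s/(\epsilon_jn)$ except with probability $e^{-s}$.

The function $\Phi_j$ is 2-Lipschitz, so $|\psi|\le2$ and $|\psi|\le2\cdot1_{G_k}(|\Delta|+|\Delta'|)$. The first $j$ stages determine $\psi$. By Lemma 3.1, except with a further probability $e^{-s}$,
$$P\psi\le6\epsilon_jP[1_{G_k}(|\Delta|+|\Delta'|)]+\frac{34s}{\epsilon_jn}.$$
On the other hand,
$$P\psi=L_k(c_j)-L_k(c)+6\epsilon_jP[1_{G_k}(|\Delta|-|\Delta'|)].$$
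The terms in $|\Delta|$ cancel. So with probability at least $1-2e^{-s}$,
$$L_k(c_j)-L_k(c)\le12\epsilon_j\,P\big[1_{G_k}|\ell_c-\ell_{c_{j-1}}|\big]+\frac{34s}{\epsilon_jn}.\tag{1}$$

*Combining the stages.* Fix $k$ and $c\in\mathcal C$. Write $L=L_k(c)$ and $R_j=\max\{0,L_k(c_j)-L\}$. Let $j^*$ be the largest $j$ with $\epsilon_j^2L\le\Lambda/n$. It exists because $\epsilon_1\le1/n$, and it does not depend on $D$. Put
$$\epsilon_*=\epsilon_{j^*},\qquad s_0=\ln\frac{5K|\mathcal C|}{\beta},\qquad s_j=s_0+|j-j^*|,\qquad e_j=\frac{34s_j}{\epsilon_jn}.$$
Note that $s_0\ge\ln(2|M|)$.

Apply (1) with $s=s_j$, using the move $(k,c)$ when $j\le j^*$ and the move $(k,\mathrm{back})$ when $j>j^*$. These inequalities all hold except with probability $\sum_j2e^{-s_j}\le5e^{-s_0}=\beta/(K|\mathcal C|)$.

We have $P[1_{G_k}|\ell_c-\ell_{c_{j-1}}|]\le2L+R_{j-1}$ and $12\epsilon_j\le1/4$. Hence
$$R_j\le24\epsilon_jL+\tfrac14R_{j-1}+e_j\quad(j\le j^*),\qquad R_j\le R_{j-1}+e_j\quad(j>j^*).$$
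Also $R_0\le1$ and $4^{-j^*}\le\epsilon_1/\epsilon_*\le1/(\epsilon_*n)$. Unrolling the recursion gives
$$R_J\le\frac1{\epsilon_*n}+24\epsilon_*L\sum_{i\ge0}8^{-i}+\frac{34}{\epsilon_*n}\sum_{i\in\mathbb Z}2^{-|i|}(s_0+|i|)=O\!\left(\epsilon_*L+\frac{\Lambda}{\epsilon_*n}\right).$$

By the choice of $j^*$, we have $\epsilon_*L\le\sqrt{L\Lambda/n}$. Moreover, either $\epsilon_*=\epsilon/48$ or $4\epsilon_*^2L>\Lambda/n$. In both cases the claimed bound follows. A union bound over $(k,c)$ completes the proof. ∎

**Remark (running time).** Rejection sampling from the prior implements $\mathrm{Sample}$ with at most $e^{\epsilon n/2}$ trials in expectation. For accuracy $\alpha$ one may lower $\epsilon$ to $\min\{\epsilon,\alpha\}$. Each stage then needs $(K|\mathcal C|/\beta)^{O(1/\alpha)}$ trials.

**Remark (infinite classes).** For binary classification, the groups and the class may be replaced by finite $\alpha$-covers under $P$, at an additive cost $O(\alpha)$. If both have VC dimension at most $d$, then $\tilde O(d/\alpha)$ public unlabeled examples yield covers of log-size $\tilde O(d)$ [ABM19]. In that setting $\tilde O(d)$ replaces $\Lambda$.

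### 5.2 Omniprediction

Let $\mathcal Y=\{0,1\}$, let $\mathcal A$ be finite, and let $\mathcal L$ be any family of losses. Define
$$\mathcal U=\big\{\{x:\ell(c(x),0)-\ell(c(x),1)>t\}:\ \ell\in\mathcal L,\ c\in\mathcal C,\ t\in\mathbb R\big\}.$$
If $\mathcal L$ contains all bounded losses, then $|\mathcal U|\le2^{|\mathcal A|}|\mathcal C|$. If $\mathcal A\subset[0,1]$ and $\mathcal L$ consists of proper losses, then $|\mathcal U|\le(|\mathcal A|+1)|\mathcal C|$.

**Theorem 5.2.** *Let $n\ge2$ and $\Lambda'=\ln(nK|\mathcal U|/\beta)$. There is an $\epsilon$-DP algorithm that returns $p:\mathcal X\to[0,1]$ with the following property. With probability at least $1-\beta$, for all $k$, $\ell\in\mathcal L$ and $c\in\mathcal C$,*
$$P\big[1_{G_k}\big(\ell(a_\ell(p(x)),y)-\ell(c(x),y)\big)\big]\le O\!\left(\sqrt{\frac{P(G_k)\Lambda'\log^3n}{n}}+\frac{\Lambda'\log^2n}{\epsilon n}\right).$$

*Proof.* *Construction.* Let $d=\lceil\log_2n\rceil$, and take $d$ disjoint blocks of $\lfloor n/d\rfloor$ rows. We assign a region $X_I\subseteq\mathcal X$ to each dyadic interval $I\subseteq[0,1]$ of depth at most $d$, starting with $X_{[0,1]}=\mathcal X$. Write $m_I$ for the midpoint of $I$, and $I^-,I^+$ for its left and right halves.

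Given the regions at one depth, run Algorithm 1 on a fresh block with the following instance.

- The actions are $-$ and $+$, and the class consists of the two constant predictors.
- On $X_I$, the losses are $\ell(-,z)=(1-m_I)y$ and $\ell(+,z)=m_I(1-y)$.
- The groups are the sets $G_k\cap V\cap X_I$, where $V$ or its complement lies in $\mathcal U$.

Split each $X_I$ into $X_{I^-}$ and $X_{I^+}$ according to the returned predictor. At depth $d$, let $p=m_I$ on $X_I$. Each row is used in at most one run, so the algorithm is $\epsilon$-DP.

We have $\ell(-,z)-\ell(+,z)=m_I$ subtracted from $y$, that is, $y-m_I$. Apply Theorem 5.1 with failure probability $\beta/d$ at each depth. With probability at least $1-\beta$, for all $k$, $V$ and intervals $I$ of depth less than $d$,
$$P[1_{G_k\cap V\cap X_{I^-}}(y-m_I)]\le\tau_k,\qquad P[1_{G_k\cap V\cap X_{I^+}}(m_I-y)]\le\tau_k,\tag{2}$$
where $\tau_k=O\big(\sqrt{dP(G_k)\Lambda'/n}+d\Lambda'/(\epsilon n)\big)$.

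*Thresholds.* Let $\theta\in[0,1]$ be a multiple of $2^{-d}$, let $T=\{p>\theta\}$, and let $U\in\mathcal U$. We claim that
$$P[1_{G_k}(1_U-1_T)(y-\theta)]\le2d\tau_k.\tag{3}$$
The left side equals
$$P[1_{G_k\cap(U\setminus T)}(y-\theta)]+P[1_{G_k\cap(T\setminus U)}(\theta-y)].$$
If $\theta\in\{0,1\}$, both terms are nonpositive. Otherwise $[0,\theta]$ is tiled by at most $d$ left halves $I^-$, each with $m_I\le\theta$. Their regions partition $\mathcal X\setminus T$, and $y-\theta\le y-m_I$ on each. So (2) bounds the first term by $d\tau_k$. Tiling $[\theta,1]$ by right halves bounds the second term in the same way.

*General losses.* Fix $\ell\in\mathcal L$ and put $\sigma(a)=\ell(a,0)-\ell(a,1)\in[-1,1]$. Define
$$F(q)=\max_a\,\big(q\sigma(a)-\ell(a,0)\big),\qquad F^*(t)=\max_{q\in[0,1]}\big(qt-F(q)\big).$$
The value $\sigma(a_\ell(q))$ is a subgradient of the convex function $F$ at $q$, so it is non-decreasing in $q$. Let $\theta_t=\inf\{q\in[0,1]:\sigma(a_\ell(q))>t\}$, with $\inf\emptyset=1$. Then $\theta_t$ maximizes $qt-F(q)$, and so it is a subgradient of $F^*$ at $t$.

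Every action satisfies $\ell(a,0)\ge F^*(\sigma(a))$, with equality when $a=a_\ell(q)$ for some $q$. Since $\ell(a,y)=\ell(a,0)-y\sigma(a)$, we obtain
$$\ell(a_\ell(p(x)),y)-\ell(c(x),y)\le\int_{\sigma(a_\ell(p(x)))}^{\sigma(c(x))}(y-\theta_t)\,dt=\int_{-1}^1(1_{U_t}(x)-1_{T_t}(x))(y-\theta_t)\,dt,$$
where $U_t=\{\sigma\circ c>t\}\in\mathcal U$ and $T_t=\{\sigma\circ a_\ell\circ p>t\}$.

By monotonicity, $T_t=\{p>\theta\}$ for a multiple $\theta$ of $2^{-d}$ with $|\theta-\theta_t|\le2^{-d}$. Multiply by $1_{G_k}$, take expectations and apply (3). The excess loss is at most $4d\tau_k+2/n$. ∎

### 5.3 Multiaccuracy and Multicalibration

**Theorem 5.3.** *With probability at least $1-\beta$, an $\epsilon$-DP algorithm returns an $\alpha$-multiaccurate predictor from*
$$n=O\!\left(\frac{\ln(K/\beta)}{\min\{\epsilon,\alpha\}\,\alpha^2}\right)$$
*examples. The same holds for $\alpha$-multicalibration with $\ln(K/\beta)+1/\alpha$ in the numerator.*

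*Proof.* Let $\eta=1/\lceil4/\alpha\rceil$ and $\epsilon'=\min\{\epsilon,\alpha/12\}$. Predictors take values in the grid $\{0,\eta,\dots,1\}$, and we start from $p\equiv0$.

A move is a pair $(k,\xi)$, where $\xi$ maps the grid to $\{\pm1\}$. It replaces $p$ by $p+\eta1_{G_k}\xi(p)$, clipped to $[0,1]$. For multiaccuracy we allow only constant $\xi$. In both cases the goal is that $P\psi_m\le\alpha$ for every move $m=(k,\xi)$, where $\psi_m=1_{G_k}\xi(p_w)(y-p_w)$.

Run $\mathrm{Sample}(M,\varphi,1,\epsilon')$ with $\varphi_w=(p_w-y)^2$. Clipping does not increase squared loss, so $D\varphi_w-D\varphi_{wm}\ge2\eta D\psi_m-\eta^2$. Apply Lemma 4.1, and apply Lemma 3.1 to each $\psi_m$. With probability at least $1-\beta$, all moves satisfy
$$P\psi_m\le\frac\eta2+3\epsilon'+O\!\left(\frac{\ln(|M|/\beta)}{\eta\epsilon'n}\right).$$
This is at most $\alpha$ for the stated $n$, since $|M|=2K$ for multiaccuracy and $|M|=2^{1/\eta+1}K$ for multicalibration. ∎

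### 5.4 A Polynomial-Time Algorithm Based on Linear Optimization

The next algorithm reads the data only through the exponential mechanism on cost-sensitive objectives, which is how [Ala19] implements its private linear optimizer. It handles two losses. Let $h$ be the current predictor.

- For *squared loss* on $\mathcal A=\mathcal Y=[0,1]$, a step toward $c$ replaces $h(x)$ by $(h(x)+c(x))/2$. Its charge is $v(x)=(h(x)-c(x))^2$. We set $\kappa=1/4$.
- For *0-1 loss*, a step toward $c$ replaces $h(x)$ by $c(x)$. Its charge is $v(x)=1_{h(x)\ne c(x)}$. Here $\kappa\in(0,1/2]$ is arbitrary.

In both cases a step changes the loss at $(x,y)$ by at most $\sqrt{v(x)}\le1$.

**Algorithm 2.** For $\delta\in(0,1)$, set
$$R=\lfloor\log_2n\rfloor+1,\qquad\lambda=\frac{\epsilon\sqrt\kappa}{32\sqrt R\ln(3/\delta)},\qquad\tau=\frac2\lambda\ln\frac{(K|\mathcal C|+1)R(n+1)}\beta.$$
Fix $c_0\in\mathcal C$ and let $X_1=\mathcal X$. Phase $r=1,\dots,R$ starts with $h=c_0$ and $b\equiv0$. It repeats the following at most $n+1$ times.

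1. Let $W=\{x\in X_r:b(x)\le2/\kappa\}$. The move $m=(k,c)$ steps toward $c$ on $G_k\cap W$. Let $h_m$ be the result, and let $v_m$ be the charge, which is zero outside $G_k\cap W$.
2. Put $u_m=\ell_h-\ell_{h_m}-\kappa v_m$. The move $m$ has score $\sum_iu_m(z_i)$, and an extra option STOP has score $\tau$.
3. Select an option with probability proportional to $e^{\lambda\cdot\text{score}}$. On STOP, end the phase. Otherwise set $h\leftarrow h_m$ and $b\leftarrow b+v_m$.

At the end of the phase, set $\hat c=h$ on $W$ and $X_{r+1}=X_r\setminus W$. On $X_{R+1}$, set $\hat c=c_0$. One evaluates $\hat c$ at a point by replaying the selected moves.

**Theorem 5.4.** *Algorithm 2 is $(\epsilon,\delta)$-DP and uses $\mathrm{poly}(n,K,|\mathcal C|)$ evaluations and arithmetic operations. Let*
$$E=\frac{3R\tau}n=O\!\left(\frac{\log^{3/2}(2n)\,\log(3/\delta)\,\log(nK|\mathcal C|/\beta)}{\sqrt\kappa\,\epsilon n}\right).$$
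*On every $D$, with probability at least $1-\beta$, all $k$ and $c\in\mathcal C$ satisfy*

- *$L_k(\hat c,D)\le L_k(c,D)+E$ for squared loss;*
- *$L_k(\hat c,D)\le(1+4\kappa)L_k(c,D)+E$ for 0-1 loss.*

*Proof.* *Utility.* A selection falls more than $\tau/2$ below the best score with probability at most $(K|\mathcal C|+1)e^{-\lambda\tau/2}$. So with probability at least $1-\beta$ this never happens. Every selected move then has score at least $\tau/2\ge1$.

Let $n_r$ be the number of rows in $X_r$. The scores of the moves selected in phase $r$ telescope to at most $n_r-\kappa\sum_ib(x_i)$. This has two consequences. First, at most $n$ moves are selected, so the phase ends with STOP. Second, $\sum_ib(x_i)\le n_r/\kappa$, so $n_{r+1}\le n_r/2$. In particular $n_{R+1}=0$.

When STOP is selected, every move has score at most $3\tau/2$. On $G_k\cap W$, we have $u_m=(\ell_h-\ell_c)/2$ for squared loss and $u_m\ge(1-\kappa)\ell_h-(1+\kappa)\ell_c$ for 0-1 loss. The final sets $W$ of the $R$ phases partition the rows. Summing over phases gives both bounds.

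*Privacy.* Hold all parameters fixed, and compare two runs on datasets that differ by the presence of a row $z$. Let $Q,Q'$ be the laws of the sequence of selections, in either order. Given the history, the laws of the next selection satisfy
$$Q'_t(m)=Q_t(m)\,e^{\zeta(m)}/\mathbb E_{Q_t}e^\zeta,$$
where $\zeta(m)=\pm\lambda u_m(z)$ and $\zeta(\mathrm{STOP})=0$.

Let $a=4\ln(3/\delta)/\epsilon\ge1$ and $\omega=a\zeta$. Then $a\lambda=\sqrt{\kappa/R}/8$. Since $|u_m|\le2\sqrt{v_m}$, we have $|\omega|\le1/4$. The total charge at any point is at most $2/\kappa+1\le3/\kappa$ per phase. So along *every* sequence of selections,
$$3\sum_t\omega_t(m_t)^2\le3\cdot\frac{\kappa}{64R}\cdot4\cdot\frac{3R}\kappa<1.\tag{4}$$

For $|\omega|\le1/4$ we have $e^{-\omega-3\omega^2}\le1-\omega-\omega^2$. Also $(\mathbb Ee^\zeta)^a\le e^{\mathbb E[\omega+\omega^2]}$. Hence
$$\mathbb E_{Q_t}\big[(Q_t/Q_t')^ae^{-3\omega^2}\big]\le\big(1-\mathbb E[\omega+\omega^2]\big)\,e^{\mathbb E[\omega+\omega^2]}\le1.$$
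Iterating over $t$ and using (4) gives $\mathbb E_Q[(Q/Q')^a]\le e$. By Markov's inequality, $Q/Q'$ exceeds $e^{\epsilon/2}$ with $Q$-probability at most $e(\delta/3)^2\le\delta/3$.

So adding or removing a row satisfies the $(\epsilon/2,\delta/3)$ privacy inequality. Replacing a row takes two such steps, and $(1+e^{1/2})\delta/3\le\delta$. ∎

For a population guarantee, run Algorithm 2 with privacy parameters $\epsilon'=\min\{\epsilon,\alpha/C'\}$ and $\min\{\delta,\epsilon'\beta/8\}$, where $C'$ is a large constant. The pair $(k,c)$ that most violates the population inequality is a function of $\hat c$, so Theorem 3.2 applies to its rescaled loss difference. This gives additive error $\alpha$, with probability at least $1-2\beta$, from $\tilde O\big(\kappa^{-1/2}(\Lambda/\alpha^2+\Lambda/(\epsilon\alpha))\big)$ examples.

## 6 Lower Bounds for Private Multi-Group Learning

In this section $0\le\delta\le\epsilon\le1$, and $\alpha$ is below a small absolute constant. A learner must be $(\epsilon,\delta)$-DP and must succeed with probability $99/100$ on every $P$.

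### 6.1 Multi-Group Lower Bound

**Theorem 6.1.** *For all $K\ge1$ and $N\ge2$, there is a 0-1 loss instance with at most $K$ groups and $|\mathcal C|\le N$ on which $\alpha$-multi-group optimality requires*
$$n=\Omega\!\left(\log(KN)\left(\frac1{\alpha^2}+\frac1{\epsilon\alpha}\right)\right).$$

*Proof.* Let $d=\lfloor\log_2\max\{K,N\}\rfloor$ and $\mathcal X=\{0,1,\dots,d\}$. If $N\ge K$, take the single group $[d]$ and all binary classifiers on $[d]$. Otherwise take all subsets of $[d]$ as groups, together with the two constant classifiers.

In both cases, an $\alpha$-multi-group optimal predictor has loss on $[d]$ at most $2\alpha$ above that of any classifier $b\in\{0,1\}^d$. In the second case this follows from the groups $\{b=0\}$ and $\{b=1\}$.

Agnostic learning of a class of VC dimension $d$ requires $\Omega(d/\alpha^2)$ examples even without privacy [AB99, Theorem 5.2]. For the second term, apply Lemma 6.3 with $\mu=9\alpha$. If $n\le d/(90\epsilon\alpha)$, then with probability at least $1/5$ the predictor has loss at least $9\alpha/4>2\alpha$ on $[d]$, whereas $b$ has loss zero. ∎

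### 6.2 Multiaccuracy Lower Bound

The next proof is a reconstruction argument in the style of [DN03].

**Theorem 6.2.** *For every $K\ge\alpha^{-5}$, there are $K$ groups for which $\alpha$-multiaccuracy, and hence $\alpha$-multicalibration, requires $n=\Omega(\log K/(\epsilon\alpha^2))$.*

*Proof.* Take the groups of Lemma 6.4 and the distributions $P_b$ of Lemma 6.3 with $\mu=1$. Given the output $p$, let $\hat b$ be any vector such that $p$ is $\alpha$-multiaccurate under $P_{\hat b}$, and let it be arbitrary if there is none.

If the learner succeeds, then $|\sum_{i\in G_k}(b_i-\hat b_i)|\le2\alpha d$ for all $k$. So $b$ and $\hat b$ differ in fewer than $d/4$ places. By Lemma 6.3, $n>d/(10\epsilon)$. ∎

### 6.3 Helper Lemmas

**Lemma 6.3.** *Let $b\in\{0,1\}^d$ be uniform. Let $P_b$ put mass $\mu/d$ on each $(i,b_i)$ and the remaining mass on $(0,0)$. If $\epsilon n\mu\le d/10$, then any $(\epsilon,\delta)$-DP estimate $\hat b$ computed from $n$ examples differs from $b$ in at least $d/4$ places with probability at least $1/5$.*

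*Proof.* The output laws on neighboring datasets have total variation distance at most $\epsilon+\delta\le2\epsilon$. Flipping $b_i$ changes $n\mu/d$ rows in expectation under the natural coupling. So it changes the output law by at most $2\epsilon n\mu/d\le1/5$ in total variation. Each bit is therefore wrong with probability at least $2/5$. If $q$ is the probability of at least $d/4$ errors, then $2/5\le q+(1-q)/4$, so $q\ge1/5$. ∎

**Lemma 6.4.** *For $K\ge\alpha^{-5}$, there are $d=\Omega(\log K/\alpha^2)$ and sets $G_1,\dots,G_K\subseteq[d]$ with the following property. Every $v\in\{-1,0,1\}^d$ with at least $d/4$ nonzero entries satisfies $|\sum_{i\in G_k}v_i|>2\alpha d$ for some $k$.*

*Proof.* We use the standard lower bound on binomial tails. For $0\le t\le m/4$, a sum of $m$ independent uniform signs exceeds $t$ with probability at least $\gamma_0e^{-C_0t^2/m}$, where $\gamma_0,C_0>0$ are absolute constants.

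Fix $v$ with $m\ge d/4$ nonzero entries, and let $G$ be a uniform subset of $[d]$. Then $2\sum_{i\in G}v_i$ equals $\sum_iv_i$ plus a sum of $m$ uniform signs. By symmetry, its absolute value exceeds $4\alpha d$ with probability at least $\gamma_0e^{-64C_0\alpha^2d}$.

Take $d=\lfloor\ln K/(128C_0\alpha^2)\rfloor$, so that this probability is at least $\gamma_0/\sqrt K$. Then $K$ independent sets fail for some $v$ with probability at most $3^de^{-\gamma_0\sqrt K}$. This is less than 1 when $K\ge\alpha^{-5}$ and $\alpha$ is small. ∎

## 7 Reductions for Constrained Group-Objective Optimization

The problem of [Ala19] is to minimize $f$ subject to $g\le0$, where $f$ and $g$ are functions of group statistics. An *$\alpha$-solution* has $g\le\alpha$, and its value of $f$ is at most $\alpha$ above that of every feasible mixture of members of $\mathcal C$. Below, $f$ and $g$ are 1-Lipschitz in the maximum norm and need not be convex. In contrast to [Ala19], our solutions may lie outside $\mathcal C$ and use group membership at prediction time.

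**Corollary 7.1.** *With $n=O(\Lambda/\alpha^2+\Lambda/(\epsilon\alpha))$ and probability at least $1-\beta$, the output of Algorithm 1 is an $\alpha$-solution of every feasible problem in which $f$ and $g$ are non-decreasing functions of $(L_1,\dots,L_K)$. For empirical losses, the algorithm of Corollary 4.2 achieves this with $n\ge4\Lambda/(\epsilon\alpha)$.*

*Proof.* The inequalities $L_k(\hat c)\le L_k(c)+\alpha$ extend to mixtures by linearity. Now use monotonicity and the Lipschitz condition. ∎

Equalized odds is not monotone in the group losses, and we handle it through Theorem 5.2. The idea of post-processing an omnipredictor to meet constraints is from [HLRY23]. For a possibly randomized binary classifier $c$, let $C_k(c)$ be the $2\times2$ matrix with entries $\Pr[x\in G_k,\ c(x)=a,\ y=y']$.

**Corollary 7.2.** *Suppose the groups are disjoint and $\mathcal C$ consists of binary classifiers. There is an $\epsilon$-DP release from $n=\tilde O(\Lambda/\alpha^2+\Lambda/(\epsilon\alpha))$ examples with the following property. With probability at least $1-\beta$, an $\alpha$-solution of every feasible problem on $(C_1,\dots,C_K)$ can be computed from the release alone.*

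*Proof.* Let $\gamma=\alpha/4$. On half of the data, use Theorem 5.2 to learn a $\gamma$-omnipredictor $p$ for all losses on two actions. Here $|\mathcal U|\le4|\mathcal C|$. Let $\mathcal T$ consist of the threshold rules in $p$ and their complements, including the constant rules.

On the other half, estimate $C_k(T)$ for all $k$ and $T\in\mathcal T$. To do so, add Laplace noise of scale $O(\log n/\epsilon)$ to the count of each triple consisting of a group, a label and a dyadic range of $p$. Each row enters $O(\log n)$ counts, so this is $\epsilon$-DP. Each entry of $C_k(T)$ is estimated from $O(\log n)$ counts. By the Laplace tail bound and Hoeffding's inequality, all entries are estimated to within $\gamma$ for the stated $n$.

Every rule $a_\ell\circ p$ lies in $\mathcal T$. Fix a mixture $c$ and $w\in[-1,1]^{2\times2}$. Omniprediction for the loss $(w+1)/2$ gives
$$\min_{T\in\mathcal T}\langle w,C_k(T)\rangle\le\langle w,C_k(c)\rangle+2\gamma.$$
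By the minimax theorem, $C_k(c)$ is within $\ell_1$ distance $2\gamma$ of the convex hull of $\{C_k(T):T\in\mathcal T\}$.

Since the groups are disjoint, each may use its own mixture over $\mathcal T$. Using the estimated matrices, minimize $f$ over these mixtures subject to $g\le3\gamma$. Every feasible $c$ gives a candidate whose estimated matrices are within $3\gamma$ of the true matrices of $c$. So the minimizer is a $4\gamma$-solution. ∎

For equalized odds, the constraint is $O(1/q)$-Lipschitz, where $q$ is a lower bound on the mass of every group-label pair. One then uses accuracy of order $q\alpha$.

## 8 Conclusion

Privately competing with a class on $K$ overlapping groups costs the same, up to a constant factor, as privately selecting one of $K|\mathcal C|$ hypotheses. Handling many losses at once adds only logarithms. Multiaccuracy and multicalibration are provably more expensive.

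Two questions remain. We do not know whether the optimal rate for 0-1 loss, with no multiplicative slack, can be reached in time polynomial in $K$, $|\mathcal C|$ and $1/\alpha$. Also, our bounds for multiaccuracy match only when $\epsilon\le\alpha$, and for multicalibration only when in addition $\log K\ge1/\alpha$.
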